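# Prescribing the gaps of the low rank SDP relaxations of max cut with the fewest vertices or nearly the least weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequence formed by the optimal values of the rank $r$ relaxations of the max cut problem, for $r=1,2,\dots$. On $n$ vertices, their gaps to the semidefinite (SDP) bound are known to decrease strictly until they vanish, at a rank $k$ with $k(k+1)/2\le n$. First, we prove that there is no other restriction: every such sequence is attained exactly by a graph with nonnegative real weights on $k(k+1)/2$ vertices. Then we bound the gaps in terms of the total edge weight, through inequalities that involve at most three ranks. Finally, we show that these inequalities are sufficient, up to an absolute constant, when the number of vertices is free. This determines, within a constant factor, the least total weight needed to produce a given sequence. Rational sequences satisfying the sufficient condition are attained, per edge, by unweighted regular graphs.

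**Keywords:** semidefinite programming - low-rank factorization - max cut problem - Barvinok–Pataki bound - Grothendieck inequalities

## 1 Introduction

Given a real symmetric $n\times n$ matrix $Q$, we consider the family of problems

$$
q_r^*=\min\{\operatorname{trace}(QVV^T):\ \operatorname{diag}(VV^T)=e,\ V\in\mathbb R^{n\times r}\}. \tag{NLP$_r$}
$$

If $4Q$ is the weighted adjacency matrix of a graph, then $r=1$ gives the max cut problem and $r=n$ gives its SDP relaxation, with value $z^*_{\rm SDP}$. The intermediate problems underlie the method of Burer and Monteiro [6] and that of Grippo, Palagi and Piccialli [10].

Three facts about these values are used in [10]:

- They are nonincreasing in $r$ (relation (9) there).
- They reach $z^*_{\rm SDP}$ at a rank $r_{\min}$ that obeys the bound of Barvinok [1] and Pataki [15] (Proposition 1 there).
- If an additional column gives no improvement, then the SDP is solved (Propositions 7 and 8 there, the first taken from [6]).

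We ask how far these facts can be strengthened. One might hope, for instance, that successive columns give diminishing returns, or that a graph with barely enough vertices to require rank $k$ leaves little freedom to $q_1^*,\dots,q_{k-1}^*$.

Earlier work concerns either $r_{\min}$ alone or the comparison of two ranks. Bhardwaj and Narayanan [2] recently showed that every value of $r_{\min}$ allowed by the Barvinok–Pataki bound occurs, even for unweighted graphs. They do not prescribe the values at smaller ranks. Briët, Oliveira Filho and Vallentin [5] proved, for positive semidefinite maximization, that rank $r$ loses a fraction $O(1/r)$ of the SDP value. Instances separating two given ranks were constructed by Briët, Buhrman and Toner [4]; see also [3]. Bounds of order $1/r$ for second order critical points are due to Mei, Misiakiewicz, Montanari and Oliveira [13], and were made sharp by Wang and Xia [16].

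Here we treat all ranks together. Our first result describes, for each $n$, exactly which sequences of gaps $q_r^*-z^*_{\rm SDP}$ occur on $n$ vertices with real weights. The three facts above are the only constraints, and the weights can be taken nonnegative. The statement is in the spirit of the theorem of Greenbaum, Pták and Strakoš [9] on the convergence curves of GMRES.

Our second result takes the size of the weights into account. We prove an inequality among three ranks which is independent of $n$ and makes the third fact quantitative. We then show that this inequality and a two-rank inequality of known type are sufficient, up to an absolute constant, for a sequence to be attained exactly by a graph of given total weight and unrestricted order. Thus no relation among four or more ranks that is valid for all $n$ can force more than a constant factor of additional weight.

The two results use different constructions. We do not claim that a single graph has both the fewest vertices and nearly the least weight, and we have not optimized the constants.

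Section 2 gives the definitions and states the two results. In Section 3 we construct the graphs of minimum order. Section 4 proves the necessary inequalities. In Section 5 we establish a global optimality condition on a product of spheres. In Section 6 we use it to construct graphs of nearly minimum weight, and we draw consequences for methods that increase the rank gradually.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $e$ for the vector of ones. Matrices carry the inner product $\langle A,B\rangle=\operatorname{trace}(A^TB)$ and the Frobenius norm $\|\cdot\|$. The unit sphere of $\mathbb R^j$ is $\mathbb S^{j-1}$, so that $\mathbb S^0=\{-1,1\}$.

For vector valued functions on a probability space we set $\langle f,v\rangle=\mathbb E\,f^Tv$. The $L^p$ norm is denoted by $\|\cdot\|_p$.

## 2 Gap sequences of the low rank relaxations

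The *gap sequence* of $Q\in\mathcal S^n$ is

$$g_r=q_r^*-z^*_{\rm SDP},\qquad r=1,2,\dots$$

It does not change if we modify the diagonal of $Q$, or if we replace $Q$ by $\Sigma Q\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. The *range* of $Q$ is

$$W=\max\{\langle Q,X\rangle:\operatorname{diag}(X)=e,\ X\succeq0\}-z^*_{\rm SDP}.$$

For a graph with adjacency matrix $A$ we take $Q=A/4$. If the weights are nonnegative and sum to $w$, then the rank $r$ bound on the maximum cut is $w/2-q_r^*$. The objective then lies in $[-w/2,w/2]$, so $W\le w$.

**Definition 1 (Admissible sequence)** *A sequence $g$ is admissible of length $k$ if $g_1>g_2>\dots>g_k=0$ and $g_r=0$ for $r>k$.*

Every gap sequence is admissible, of length $r_{\min}$. Indeed, suppose that $q_r^*=q_{r+1}^*$ with $r<n$. A global minimizer of (NLP$_r$) with a zero column appended is then a global minimizer of (NLP$_{r+1}$), and $g_r=0$ by [10, Proposition 7]. Moreover, $r_{\min}(r_{\min}+1)/2\le n$ by [1, 15]. Our first result is the converse.

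**Theorem 1 (Fewest vertices)** *For $n\ge1$ and a real sequence $g$, the following are equivalent:*

(i) *$g$ is the gap sequence of some $Q\in\mathcal S^n$;*

(ii) *$g$ is the gap sequence of a graph on $n$ vertices with nonnegative real weights;*

(iii) *$g$ is admissible, and its length $k$ satisfies $k(k+1)/2\le n$.*

For the second result we need an explicit measure of the size of a sequence.

**Definition 2** *Let $g$ be admissible of length $k\ge2$. We denote by $\Phi(g)$ the least $\delta$ such that*

$$g_r-g_j\le\delta\Big(\frac1r-\frac1j\Big),\qquad 1\le r<j\le k, \tag{1}$$

$$(g_r-g_j)^2\le\delta\Big(\frac1{r-i}-\frac1j\Big)(g_i-g_r),\qquad 1\le i<r<j\le k. \tag{2}$$

Note that $\Phi(tg)=t\Phi(g)$ for $t>0$.

**Theorem 2 (Least weight)** *Let $g$ be admissible of length $k\ge2$.*

(i) *Every symmetric matrix with gap sequence $g$ has range $W\ge\Phi(g)/4$. In particular, every graph with nonnegative weights and gap sequence $g$ has total weight at least $\Phi(g)/4$.*

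(ii) *For every $w\ge10^4\,\Phi(g)$ there is a graph with nonnegative weights, total weight $w$ and gap sequence $g$.*

(iii) *If $g$ is rational and $\Phi(g)\le10^{-4}$, there is a simple unweighted regular graph, with nonempty edge set $E$, whose rank $r$ bound on the maximum cut equals $(3/4-g_r)|E|$ for every $r\ge1$.*

(iv) *There is a symmetric matrix of order $O(k^{16})$, with entries of either sign, whose gap sequence is $g$ and whose range is at most $1800\,\Phi(g)$.*

## 3 Graphs with the minimum number of vertices

In this section we prove Theorem 1. We first obtain the prescribed values approximately in a rank constrained least squares problem. We then reproduce that problem near a single cut, and remove the errors by a fixed point argument.

Let $g$ be admissible of length $k\ge3$. Set $m=k-1$ and $d_r=g_r-g_{r+1}$ for $r=1,\dots,m$. Define

$$\eta=\tfrac12\min_r d_r,\qquad \mathcal C=\{c\in\mathbb R^m:\ |c_r-d_r|\le\eta\ \text{ for all } r\}.$$

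All coordinates of the points of $\mathcal C$ are at least $\eta$.

For $K>1$ and $Z\in\mathcal S^m$, put $y_a(Z)=Z_{aa}-KZ_{a+1,a+1}$ for $a<m$, and $y_m(Z)=Z_{mm}$. Let $Z^*$ be the diagonal matrix with $y_a(Z^*)=1$ for all $a$. Its entries are $Z^*_{aa}=1+K+\dots+K^{m-a}$, so $Z^*\succ0$. For $c\in\mathcal C$ and $L>0$, consider the positive definite quadratic form

$$\mathcal G_c(Z)=\sum_{a=1}^m c_a\,y_a(Z)^2+L\sum_{a<b}Z_{ab}^2+L^2Z_{12}^2 \tag{3}$$

and the values

$$\varphi_r(c)=\min\{\mathcal G_c(Z-Z^*):\ Z\succeq0,\ \operatorname{rank}Z\le r-1\}.$$

The last term of (3) will serve to make the edge weights positive.

**Proposition 1** *There are $K$ and $L_0$ such that, for all $L\ge L_0$, $c\in\mathcal C$ and $1\le r\le k$,*

$$\sum_{a\ge r}c_a-\frac\eta4\le\varphi_r(c)\le\sum_{a\ge r}c_a .$$

**Proof.** Consider the diagonal matrix with $y_a=1$ for $a<r$ and $y_a=0$ for $a\ge r$. It is positive semidefinite of rank $r-1$, and it gives the upper bound. The lower bound is trivial for $r=k$, so let $r\le m$.

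Put $\sigma=\max_{c\in\mathcal C}\sum_a c_a$. By the upper bound, every minimizer satisfies $|y_a(Z)|\le\rho:=1+\sqrt{\sigma/\eta}$ for all $a$. Since $\rho$ does not depend on $K$ or $L$, we can fix $K>1+\rho$ with $2\sigma\rho/(K-1)<\eta/4$.

Let $Z\succeq0$ be diagonal, of rank at most $r-1$, with all $|y_a(Z)|\le\rho$. Then $Z_{bb}=0$ for some $b\le r$. From $KZ_{a+1,a+1}\le Z_{aa}+\rho$ we obtain by induction

$$y_a(Z)\le Z_{aa}\le\frac{\rho}{K-1}\qquad\text{for all } a\ge b.$$

Consequently

$$\sum_a c_a(y_a(Z)-1)^2\ge\Big(1-\frac\rho{K-1}\Big)^2\sum_{a\ge r}c_a>\sum_{a\ge r}c_a-\frac\eta4. \tag{4}$$

Suppose that the lower bound fails along a sequence $L\to\infty$, for a fixed $r$ and for some points $c\in\mathcal C$. The corresponding minimizers have bounded diagonals, and their off-diagonal entries tend to zero. A limit point of the pairs $(c,Z)$ then contradicts (4). □

From now on $K$ is fixed. Let $n=k(k+1)/2$, which is the dimension of the space of polynomials of degree at most two on $\mathbb R^m$.

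We take as vertex set a set $P\subset\mathbb R^m$ of $n$ points, containing the origin, on which interpolation by these polynomials is uniquely solvable. Every $f\in\mathbb R^P$ then has a unique representation

$$f(p)=f(0)+b^Tp+p^T(Tf)p,\qquad p\in P,$$

which defines a linear map $T:\mathbb R^P\to\mathcal S^m$. Write $(Tf)_{12}=\ell^Tf$. We also require that *no entry of $\ell$ is zero*.

To find such a set, start from the nonnegative integer points with $p_1+\dots+p_m\le2$. With $p_0=2-p_1-\dots-p_m$, their Lagrange polynomials are $p_a(p_a-1)/2$ for $0\le a\le m$ and $p_ap_b$ for $0\le a<b\le m$. Each has a nonzero quadratic part $H$. A linear change of variables replaces $H$ by $U^THU$. For a generic invertible $U$, the $(1,2)$ entries of all these matrices are nonzero.

For small $\varepsilon>0$ let

$$h_\varepsilon(p)=\sqrt{1-\varepsilon^2p^TZ^*p},\qquad T_\varepsilon f=Tf-f(0)\,Th_\varepsilon ,$$

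and define $Q_{c,\varepsilon}\in\mathcal S^n$ by

$$f^TQ_{c,\varepsilon}f=\mathcal G_c\big(2\varepsilon^{-2}T_\varepsilon f\big). \tag{5}$$

The objective of (NLP$_r$) is the sum of (5) over the columns of $V$.

**Proposition 2** *Fix $L>0$. For the matrix $Q_{c,\varepsilon}$ we have $q_k^*=z^*_{\rm SDP}=0$. Moreover, as $\varepsilon\to0$,*

$$q_r^*=\varphi_r(c)+O(\varepsilon),\qquad 1\le r\le k,$$

*uniformly in $c\in\mathcal C$.*

**Proof.** The forms $\mathcal G_c$ are uniformly bounded and uniformly positive definite on $\mathcal C$, so all the estimates below are uniform. We shall use

$$Th_\varepsilon=-\tfrac12\varepsilon^2Z^*+O(\varepsilon^4). \tag{6}$$

Let $Z=B^TB$ attain $\varphi_r(c)$, where $B$ has $r-1$ rows. Such minimizers are uniformly bounded. Assign to the vertex $p$ the unit vector

$$\big(\sqrt{1-\varepsilon^2p^TZp},\ \varepsilon Bp\big)\in\mathbb R^r .$$

The map $T_\varepsilon$ annihilates linear functions. Hence the objective value is $\mathcal G_c(Z^*-Z+O(\varepsilon^2))$, and $q_r^*\le\varphi_r(c)+O(\varepsilon^2)$. For $r=k$ and $Z=Z^*$ the value is exactly zero, because $T_\varepsilon h_\varepsilon=0$. Since $Q_{c,\varepsilon}\succeq0$, this proves the first assertion.

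For the lower bound, take a global minimizer of (NLP$_r$). After an orthogonal transformation its rows are $(f(p),u(p))\in\mathbb R\times\mathbb R^{r-1}$, with $f(0)=1$ and $u(0)=0$. Its objective value is $O(1)$. By (5) and (6), the image under $T$ of each column is therefore $O(\varepsilon^2)$. Thus, on $P$,

$$f(p)=1+b^Tp+p^TFp,\qquad u(p)=Bp+O(\varepsilon^2),\qquad F=O(\varepsilon^2).$$

Here $b$ and $B$ are bounded, being fixed linear functions of bounded data. The constraints $f(p)^2+\|u(p)\|^2=1$ become

$$2b^Tp+p^T(2F+bb^T+B^TB)p=O\big(\varepsilon^2(\|b\|+\|B\|)+\varepsilon^4\big),\qquad p\in P. \tag{7}$$

By uniqueness of interpolation, the coefficients of the polynomial on the left obey the same bound. This gives first $b=O(\varepsilon^2)$ and $B^TB=O(\varepsilon^2)$. The right side of (7) is then $O(\varepsilon^3)$, so that $2F+B^TB=O(\varepsilon^3)$.

The matrix $Z=\varepsilon^{-2}B^TB$ is bounded, positive semidefinite and of rank at most $r-1$. By (6),

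$$2\varepsilon^{-2}T_\varepsilon f=Z^*-Z+O(\varepsilon).$$

The first column therefore contributes at least $\varphi_r(c)-O(\varepsilon)$ to the objective. The other columns contribute nonnegative amounts. □

**Proof of Theorem 1.** Clearly (ii) implies (i), and we saw in Section 2 that (i) implies (iii).

Assume (iii). Isolated vertices do not affect the gaps, so we may suppose that $n=k(k+1)/2$. For $k=1$ take a single vertex, and for $k=2$ take a triangle with all weights equal to $4g_1$. Let $k\ge3$.

The matrix of the form $f\mapsto\mathcal G_c(Tf)$ is $L^2\ell\ell^T+O(L)$ as $L\to\infty$, uniformly on $\mathcal C$. Fix $L\ge L_0$ so large that, for all $c\in\mathcal C$, its entries are nonzero and have the signs of those of $\ell\ell^T$. This matrix is the uniform limit of $\varepsilon^4Q_{c,\varepsilon}/4$ as $\varepsilon\to0$.

By Propositions 1 and 2, we can now fix $\varepsilon>0$ such that, for every $c\in\mathcal C$, the matrix $Q_{c,\varepsilon}$ has this sign pattern and

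$$\Big|q_r^*-\sum_{a\ge r}c_a\Big|\le\frac\eta2,\qquad r=1,\dots,k .$$

The map $\Psi(c)=(q_r^*-q_{r+1}^*)_{r=1}^m$ is continuous and satisfies $|\Psi_r(c)-c_r|\le\eta$. Hence $c\mapsto d+c-\Psi(c)$ maps $\mathcal C$ into itself. By Brouwer's theorem there is $c\in\mathcal C$ with $\Psi(c)=d$. Since $q_k^*=z^*_{\rm SDP}$, the matrix $Q_{c,\varepsilon}$ has gap sequence $g$.

Finally, let $\Sigma$ be the diagonal matrix of the signs of $\ell$. All entries of $\Sigma Q_{c,\varepsilon}\Sigma$ are positive. Setting its diagonal to zero and multiplying by four gives the required adjacency matrix. □

## 4 Necessary conditions in terms of the range

In this section we prove part (i) of Theorem 2.

Inequality (8) below is of a known type, and we do not claim it as new; see [5] for the cases $r=1$ and $j=\infty$, and also [3]. To obtain (9), we append a random projection of a rank $j$ solution to a rank $i$ solution. Projection followed by normalization is the rounding of [5]. The combination of multipliers with the Cauchy–Schwarz inequality also appears in the proof of [16, Theorem 2.3].

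**Proposition 3** *Let $Q\in\mathcal S^n$ have range $W$ and gap sequence $g$. Then*

$$g_r-g_j\le\frac W2\Big(\frac1r-\frac1j\Big),\qquad 1\le r<j, \tag{8}$$

$$(g_r-g_j)^2\le4W\Big(\frac1{r-i}-\frac1j\Big)(g_i-g_r),\qquad 1\le i<r<j. \tag{9}$$

**Proof.** We may assume $W>0$. By SDP duality there is a diagonal matrix $Y$ such that $C=Y-Q\succeq0$ and $\operatorname{trace}Y=z^*_{\rm SDP}+W$. The maximum of $\langle V,CV\rangle$ over the feasible set of (NLP$_l$) is $p_l=W-g_l$. Averaging over sign vectors gives $p_l\ge\operatorname{trace}C>0$.

Let $V_l$ be a maximizer. The first order conditions give a diagonal matrix $\Lambda_l$ with

$$CV_l=\Lambda_lV_l,\qquad\operatorname{trace}\Lambda_l=p_l \tag{10}$$

(see [10, Propositions 2 and 4]).

Put $s=r-i$ and $\theta=1/s-1/j$. Let $U$ be $\sqrt{j/s}$ times a uniformly random $j\times s$ matrix with orthonormal columns, so that $\mathbb E\,UU^T=I_j$. For $\alpha\in[0,1]$ define

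$$F=\big[\sqrt{1-\alpha}\,V_i,\ \sqrt\alpha\,V_jU\big],\qquad F'=\Big[\frac{\sqrt{1-\alpha}}{p_i}V_i,\ \frac{\sqrt\alpha}{p_j}V_jU\Big].$$

We also allow $i=0$. In that case $\alpha=1$, and the terms with index $i$ are omitted.

The norm of each row of $F$ is distributed as

$$N=\sqrt{1-\alpha+\alpha\xi},\qquad\text{where }\ \xi=\frac js\,t,\quad t\sim{\rm Beta}\Big(\frac s2,\frac{j-s}2\Big).$$

In particular $\mathbb E\xi=\mathbb EN^2=1$. Normalizing the rows of $F$ gives, almost surely, a feasible point $V$ of (NLP$_r$). By (10),

$$\mathbb E\langle V,CF'\rangle=(1-\alpha)\,\mathbb E\frac1N+\alpha\,\mathbb E\frac\xi N=\mathbb EN .$$

Since $C\succeq0$, the Cauchy–Schwarz inequality yields

$$1-\operatorname{Var}N=(\mathbb EN)^2\le\mathbb E\langle V,CV\rangle\;\mathbb E\langle F',CF'\rangle\le p_r\Big(\frac{1-\alpha}{p_i}+\frac\alpha{p_j}\Big). \tag{11}$$

The Poincaré inequality for this beta distribution states that

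$$\operatorname{Var}\phi(t)\le\frac2j\,\mathbb E\big[t(1-t)\phi'(t)^2\big]$$

for smooth $\phi$. It follows from the expansion in Jacobi polynomials, for which the eigenvalue in degree $l$ is $l(l-1+j/2)$. For $\alpha<1$ it gives

$$\operatorname{Var}N\le\frac{\alpha^2}{2s}\,\mathbb E\Big[(1-t)\frac{\xi}{N^2}\Big]\le\frac{\alpha^2}{2s}\,\mathbb E[1-t]\;\mathbb E\frac\xi{N^2}\le\frac{\theta\alpha^2}2 . \tag{12}$$

The second step holds because $\xi/N^2$ increases with $t$, while $1-t$ decreases. The third is Jensen's inequality, since $\xi/N^2$ is concave in $\xi$. By continuity, the resulting bound also holds for $\alpha=1$.

For $i=0$, (11) and (12) give $p_j-p_r\le\theta p_j/2$, which implies (8). In particular $p_l\ge W/2$ for all $l$. For $i\ge1$ they give

$$\alpha\,\frac{g_r-g_j}{p_j}\le\frac{g_i-g_r}{p_i}+\frac{\theta\alpha^2}2 .$$

Choose $\alpha=(g_r-g_j)/(\theta p_j)$, which is at most $1/2$ by the case $i=0$. We obtain

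$$(g_r-g_j)^2\le2\theta\,\frac{p_j^2}{p_i}\,(g_i-g_r),$$

and (9) follows from $p_j^2/p_i\le2W$. □

Thus $\Phi(g)\le4W$, which is Theorem 2(i).

## 5 A global optimality condition on a product of spheres

For the converse we need instances in which the global optimum is known at every rank. Instances that separate two ranks are usually built on a single sphere [4, 8]. We use one sphere for each rank. The main task is to show that (1) and (2) exclude every improvement obtained by combining several of them.

Let $\Omega=\mathbb S^0\times\mathbb S^1\times\dots\times\mathbb S^{k-1}$. Throughout this section $(u_1,\dots,u_k)$ is an $\Omega$-valued random variable on a finite probability space. We assume that its moments of degree at most eight agree with those of the uniform distribution on $\Omega$.

Put $x_j=\sqrt j\,u_j$, and let $x$ be the vector obtained by stacking $x_1,\dots,x_k$. The coordinates of $x$ are orthonormal in $L^2$. We denote by $\Pi_j$ the orthogonal projection onto the span of the coordinates of $x_j$. It acts componentwise on vector valued functions.

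Fix $r\le k$. Let $B=[B_1,\dots,B_k]$, with $B_j\in\mathbb R^{r\times j}$ and $\|B\|=1$. Set $m_j=\|B_j\|^2$, so that $\sum_jm_j=1$. Let $D$ be block diagonal with blocks $(m_j/j)I_j$, and define

$$H=B^TB-D,\qquad \Delta=\|H\|^2=\Big\|\sum_jB_jB_j^T\Big\|^2-\sum_j\frac{m_j^2}j\ \le1 . \tag{13}$$

We first show that $\Delta$ controls the failure of $Bx$ to have constant norm.

**Proposition 4** *The random variable $N=\|Bx\|$ satisfies $\mathbb EN^2=1$ and $\operatorname{Var}N\ge\Delta/110$.*

**Proof.** We have $Y:=N^2-1=x^THx$. The diagonal blocks of $H$ have trace zero, so $\mathbb EY=0$ and $H_{11}=0$. The second and fourth moments of $Y$ can be computed under the uniform distribution. This gives

$$\mathbb EY^2=\sum_j\frac{2j}{j+2}\|H_{jj}\|^2+2\sum_{l\ne j}\|H_{lj}\|^2,$$

whence $\Delta\le\mathbb EY^2\le2\Delta$ and $\mathbb EN^4\le3$.

For the fourth moment, write independent standard Gaussian vectors as $\zeta_j=R_jx_j$, with $x$ uniform and independent of the radii $R_j=\|\zeta_j\|/\sqrt j$. Then $\mathbb ER_j^2=1$ and $\mathbb ER_j\ge\sqrt{2/\pi}$. Let $H'$ have diagonal blocks $H_{jj}$ and off-diagonal blocks $H_{lj}/(\mathbb ER_l\,\mathbb ER_j)$. We have

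$$\operatorname{trace}H'=0,\qquad \|H'\|\le\frac\pi2\sqrt\Delta,\qquad \mathbb E[\zeta^TH'\zeta\mid x]=Y.$$

By Jensen's inequality,

$$\mathbb EY^4\le\mathbb E(\zeta^TH'\zeta)^4=12\|H'\|^4+48\operatorname{trace}(H'^4)\le60\|H'\|^4 .$$

Thus $\|Y\|_4\le4.4\sqrt\Delta$. Returning to the given probability space, Hölder's inequality gives

$$\Delta\le\mathbb EY^2=\mathbb E\big[(N-\mathbb EN)(N+\mathbb EN)Y\big]\le\sqrt{\operatorname{Var}N}\cdot(3^{1/4}+1)\cdot4.4\sqrt\Delta ,$$

and the assertion follows. □

The next proposition is the reason why three ranks suffice.

**Proposition 5** *Let $\gamma$ be admissible of length $k\ge2$, with $\Phi(\gamma)\le\delta$. Then*

$$\gamma_r-\sum_jm_j\gamma_j\le16\,\delta\Delta .$$

**Proof.** The left side equals $\Gamma^+-\Gamma^-$, where

$$\Gamma^+=\sum_{j>r}m_j(\gamma_r-\gamma_j)\ge0,\qquad\Gamma^-=\sum_{l\le r}m_l(\gamma_l-\gamma_r)\ge0 .$$

Put

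$$P=\sum_{j>r}B_jB_j^T,\qquad\mu=\operatorname{trace}P=\sum_{j>r}m_j,\qquad\beta=\mu\sum_{j>r}\frac{m_j}j .$$

Then $\sum_{j>r}m_j^2/j\le\beta\le\mu^2/r$. By (1),

$$\mu\Gamma^+\le\delta\Big(\frac{\mu^2}r-\beta\Big),\qquad\Gamma^+\le\frac{\delta\mu}r . \tag{14}$$

For a set $J$ of block indices, let $\Delta_J\le\Delta$ be the squared norm of the corresponding principal submatrix of $H$. It is given by (13) with both sums restricted to $J$.

If $\mu\ge1/16$, take $J=\{j:j>r\}$. Then $\Delta\ge\|P\|^2-\beta\ge\mu^2/r-\beta$, and (14) gives $\Gamma^+\le16\delta\Delta$.

Assume from now on that $\mu<1/16$. Let $i\le r$ be the largest index for which $\nu:=\sum_{l=i}^rm_l\ge1/2$. By maximality $\sum_{l\le i}m_l\ge7/16$, and hence

$$\gamma_i-\gamma_r\le4\Gamma^- . \tag{15}$$

Set

$$J=\{i,\dots,r\},\qquad R=\sum_{l\in J}B_lB_l^T,\qquad s=r-i,\qquad\tau=\frac1{8r}.$$

If $m_l/l<2\tau$ for all $l\in J$, then $\Delta_J\ge\nu^2/r-2\tau\nu\ge1/(8r)$, and (14) gives $\Gamma^+\le\delta\Delta$.

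We may therefore suppose that $m_l/l\ge2\tau$ for some $l\in J$. The principal submatrix $D_J$ then has at least $i$ eigenvalues not smaller than $2\tau$.

Let $S$ be the orthogonal projector onto the span of the eigenvectors of $R$ with eigenvalue smaller than $\tau$, and let $t=\operatorname{rank}S$. The matrix $(B^TB)_J$ has the same nonzero eigenvalues as $R$, so exactly $r-t$ of its eigenvalues are at least $\tau$. By the Hoffman–Wielandt inequality [12], the distance between two symmetric matrices is at least the Euclidean distance between their ordered spectra. Since $i-(r-t)=t-s$, we get

$$\Delta_J\ge\max\{t-s,0\}\,\tau^2 .$$

For any $\lambda\in[0,\tau]$ we thus have

$$\Delta_J\ge(t-s)\lambda^2,\qquad\langle R,P\rangle\ge\lambda\langle I_r-S,P\rangle,\qquad\|P\|^2\ge2\lambda\langle S,P\rangle-t\lambda^2 .$$

The last inequality is $\|P-\lambda S\|^2\ge0$. Using the block indices $i,\dots,k$, we conclude that

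$$\Delta\ge\Delta_J+2\langle R,P\rangle+\|P\|^2-\beta\ge2\lambda\mu-s\lambda^2-\beta . \tag{16}$$

If $\mu\ge s\tau$, which includes the case $s=0$, take $\lambda=\tau$. Then

$$\Delta\ge\tau\mu-\frac{\mu^2}r\ge\frac\mu{16r},$$

and (14) gives $\Gamma^+\le16\delta\Delta$.

If $\mu<s\tau$, take $\lambda=\mu/s$ in (16), so that $\Delta\ge\mu^2/s-\beta$. By the Cauchy–Schwarz inequality, (2) and (15),

$$(\Gamma^+)^2\le\mu\sum_{j>r}m_j(\gamma_r-\gamma_j)^2\le\delta(\gamma_i-\gamma_r)\Big(\frac{\mu^2}s-\beta\Big)\le4\,\Gamma^-\delta\Delta .$$

Hence $\Gamma^+\le\Gamma^-+\delta\Delta$, which completes the proof. □

Combining the two propositions, we find that $u_r$ is globally optimal at rank $r$, for every $r\le k$.

**Proposition 6** *Let $\gamma$ be admissible of length $k\ge2$, with $\Phi(\gamma)\le1/1800$, and let $r\le k$. Every function $v$ from the probability space to $\mathbb S^{r-1}$ satisfies*

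$$\sum_{j=1}^k(1-\gamma_j)\|\Pi_jv\|_2^2\le1-\gamma_r ,$$

*with equality for $v=u_r$.*

**Proof.** The equality is immediate. Put $\delta=1/1800$. By (1), $0\le\gamma_j\le\delta$ for all $j$.

Let $f=\sum_j\Pi_jv$ and $\rho=\|f\|_2$. We may assume $\rho>0$. Then $f=\rho Bx$ with $\|B\|=1$, and $\|\Pi_jv\|_2^2=\rho^2m_j$. Since $v$ takes unit values, $\rho^2=\langle f,v\rangle\le\rho\,\mathbb EN$. Therefore $\rho^2\le1-\operatorname{Var}N$.

With $\bar\gamma=\sum_jm_j\gamma_j$, the left side of the assertion is

$$\rho^2(1-\bar\gamma)\le1-\bar\gamma-(1-\delta)\operatorname{Var}N .$$

By Propositions 4 and 5,

$$\gamma_r-\bar\gamma\le1760\,\delta\operatorname{Var}N\le(1-\delta)\operatorname{Var}N,$$

and the result follows. □

## 6 Graphs with nearly minimum weight

It remains to turn the quadratic form of Proposition 6 into a graph. We need a finite substitute for each sphere, and a nonnegative kernel with a suitable spectrum.

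**Proposition 7** *For all $j,t\ge1$ there is a finite list of rational points of $\mathbb S^{j-1}$, possibly with repetitions, whose moments of degree at most $t$ are those of the uniform distribution.*

**Proof.** Map each point of the sphere to the vector of its monomials of degree at most $t$. The mean of this map is a rational vector. It lies in the relative interior of the convex hull of the image, because a polynomial that is nonnegative on the sphere and has mean zero vanishes there.

Rational points are dense in the sphere, so the convex hull of their images has the same relative interior. The mean is therefore a convex combination of the images of finitely many rational points. The coefficients solve a system of linear equations and inequalities with rational data, so they can be taken rational. Clearing denominators gives the list. □

Let $F_1(t)=1-t/2$. For $j\ge2$ let $F_j(t)$ be the multiple of $(1-t)^{j-1}$ for which $F_j(u^Tu')$ has mean one on $\mathbb S^{j-1}$. These polynomials have rational coefficients and are nonnegative on $[-1,1]$.

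**Proposition 8** *The integral operator with kernel $F_j(u^Tu')$ on $\mathbb S^{j-1}$ has eigenvalue $1$ on the constants and $-1/2$ on the linear functions. Its eigenvalue $\lambda_l$ on the spherical harmonics of degree $l$ satisfies $0\le(-1)^l\lambda_l\le2^{-l}$.*

**Proof.** The case $j=1$ is immediate. For $j\ge2$ put $\nu=(j-1)/2$. By the formulas of Funk–Hecke and Rodrigues [14], up to a factor independent of $l$, the eigenvalue $\lambda_l$ equals

$$\frac{\Gamma(\nu)}{2^l\,\Gamma(\nu+l)}\int_{-1}^1F_j^{(l)}(t)\,(1-t^2)^{l+\nu-1}\,dt .$$

Evaluating the beta integral and using $\lambda_0=1$, we find

$$\lambda_l=(-1)^l\prod_{a=0}^{l-1}\frac{j-1-a}{2j-2+a}.$$

The product vanishes for $l\ge j$. For $l<j$ its factors lie in $(0,1/2]$, and the first equals $1/2$. □

**Proof of Theorem 2.** Part (i) was proved in Section 4.

*Part (ii).* Put $\hat g=g/w$ and $\gamma=\frac{16}3\hat g$. Then $\Phi(\gamma)\le1/1800$ and $0\le\hat g_j\le10^{-4}$.

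For each $j\le k$ take a list as in Proposition 7, with $t=\max\{8,2k\}$. The vertex set is the product of these lists. We denote its size by $n$ and give it the uniform probability. Each vertex $a$ has components $u_1(a),\dots,u_k(a)$, and the assumptions of Section 5 hold. Define

$$\kappa_{ab}=\prod_{j=1}^k\Big(4\hat g_j+(1-4\hat g_j)\,F_j\big(u_j(a)^Tu_j(b)\big)\Big),\qquad\mathcal K=\frac1n(\kappa_{ab}).$$

The matrix $\mathcal K$ is symmetric and nonnegative, and its rows sum to one. Its diagonal is zero, since $\hat g_k=0$ and $F_k(1)=0$.

Give the edge $\{a,b\}$ the weight $2w\kappa_{ab}/n^2$. The total weight is $w$. The objective of (NLP$_r$) is $\frac w2\langle v,\mathcal Kv\rangle$, where $v$ assigns a unit vector to each vertex and the inner product is that of $L^2$.

Each factor of $\kappa$ has a finite expansion in spherical harmonics of degree less than $k$. These harmonics remain orthonormal on the corresponding list. Hence the nonzero eigenvalues of $\mathcal K$ are products of eigenvalues of the factors on the spheres.

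By Proposition 8, a negative product has odd total degree. Total degree one gives the eigenvalue $-1/2+2\hat g_j$ on the range of $\Pi_j$. All other eigenvalues are at least $-1/8$. For feasible $v$ and $r\le k$, Proposition 6 therefore yields

$$\langle v,\mathcal Kv\rangle\ge-\frac18-\frac38\sum_j(1-\gamma_j)\|\Pi_jv\|_2^2\ge-\frac12+2\hat g_r , \tag{17}$$

with equality for $v=u_r$. The least eigenvalue of $\mathcal K$ is $-1/2$, so ranks above $k$ give no improvement. Thus $q_r^*=-w/4+g_r$ for all $r$.

*Part (iii).* Carry out the above construction with $\hat g=g$. The numbers $\kappa_{ab}$ are now rational. We remove the weights by replacing edges with quasirandom bipartite graphs. This device is familiar as a way of preserving optimal values approximately [7]. Here the spectral margin in (17) makes it exact.

Fix an integer $\bar\kappa\ge\max\kappa_{ab}$, and let $M$ be a large integer such that all the numbers $M\kappa_{ab}/\bar\kappa$ are integers. For $a<b$ choose a set $S_{ab}\subseteq\mathbb Z_M$ of size $M\kappa_{ab}/\bar\kappa$ such that

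$$\Big|\sum_{y\in S_{ab}}\chi(y)\Big|=O\big(\sqrt{M\log M}\big)$$

for every nontrivial character $\chi$ of $\mathbb Z_M$. A random set of this size has the property with positive probability, by Hoeffding's inequality for sampling without replacement [11] and a union bound. Put $S_{ba}=-S_{ab}$ and $S_{aa}=\emptyset$.

Join $(a,y)$ to $(b,y')$ when $y'-y\in S_{ab}$. This defines a simple graph on $nM$ vertices, regular of degree $nM/\bar\kappa$. Let $\mathcal K'$ be its adjacency matrix divided by the degree.

On functions that do not depend on $y$, the matrix $\mathcal K'$ acts as $\mathcal K$. On functions of the form $f(a)\chi(y)$, with $\chi$ nontrivial, it acts through an $n\times n$ matrix whose entries are $O(\sqrt{\log M/M})$. For large $M$, all the new eigenvalues therefore exceed $-1/8$.

Set $u_j(a,y)=u_j(a)$. Then (17) holds for $\mathcal K'$, with the same case of equality, and the least eigenvalue is still $-1/2$. Hence $q_r^*=(-1/4+g_r)|E|$, and the bound on the maximum cut is $(3/4-g_r)|E|$.

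*Part (iv).* Put $W_0=1800\,\Phi(g)$ and $\gamma=g/W_0$. There are $O(k^{16})$ monomials of degree at most eight in the $k(k+1)/2$ coordinates of $x$. By Carathéodory's theorem, some probability $(\pi_a)$ on $O(k^{16})$ points of $\Omega$ satisfies the assumptions of Section 5. Take

$$Q_{ab}=-W_0\,\pi_a\pi_b\sum_j(1-\gamma_j)\,x_j(a)^Tx_j(b).$$

The objective equals $-W_0\sum_j(1-\gamma_j)\|\Pi_jv\|_2^2$, which lies in $[-W_0,0]$ at every rank. By Proposition 6, $q_r^*=-W_0+g_r$ for $r\le k$. Hence the gap sequence is $g$ and the range is at most $W_0$. □

We conclude with two consequences for methods that increase the rank until progress becomes small. Both concern global optimal values. The first describes what one small improvement certifies. The second determines how large a gap can remain after a long sequence of small improvements.

**Proposition 9** *For graphs with nonnegative weights and total weight $w$, the following hold.*

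(i) *For every $r\ge2$ we have $g_r^2\le4w\,(q_{r-1}^*-q_r^*)$. For every $r\ge2$ there are simple unweighted regular graphs, with $g_r/w$ positive and arbitrarily small, such that*

$$g_r^2=\frac{w\,(q_{r-1}^*-q_r^*)}{2\cdot10^4}.$$

(ii) *If $r_{\min}=k\ge3$ and $q_1^*-q_{k-1}^*\le\eta\,g_{k-1}$, then*

$$g_{k-1}\le\frac{8\eta w}{k(k-2)} .$$

*For every $k\ge3$ and every rational $\eta\in(0,1]$, some simple unweighted regular graph satisfies these hypotheses with $g_{k-1}=\eta w/(2\cdot10^4k^2)$.*

**Proof.** The upper bounds follow from (9), applied to the triple $(r-1,r,j)$ with $j$ large and to the triple $(1,k-1,k)$. For the examples put $\delta=10^{-4}$. By Theorem 2(iii), it suffices to give suitable rational sequences $\hat g=g/w$ with $\Phi(\hat g)\le\delta$.

For (i), take length $r+1$ and a small rational $t>0$. Set

$$\hat g_r=t,\qquad \hat g_{r-1}=t+\frac{2t^2}\delta,\qquad \hat g_l=\hat g_{l+1}+t\quad(l<r-1).$$

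Inequality (2) holds for the triple $(r-1,r,r+1)$, because $1-1/(r+1)\ge1/2$. For every other triple its left side is $O(t^2)$, while its right side is at least a positive multiple of $t$. Thus (1) and (2) hold for small $t$.

For (ii), set $c=\delta\eta/(2k^2)$ and

$$\hat g_l=c\Big(1+\eta\,\frac{k-1-l}k\Big),\qquad l<k.$$

All differences of terms are at most $2c\le\delta/k^2$, which gives (1). The right side of (2) is

$$\delta c\eta\,\frac{j-r+i}{jk}\ge\frac{2\delta c\eta}{k^2}=4c^2,$$

so (2) holds as well. □

## References

[1] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13 (1995), 189–202.

[2] A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324, 2026.

[3] J. Briët. *Grothendieck inequalities, nonlocal games and optimization*. PhD thesis, Universiteit van Amsterdam, 2011.

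[4] J. Briët, H. Buhrman and B. Toner. A generalized Grothendieck inequality and nonlocal correlations that require high entanglement. *Comm. Math. Phys.* 305 (2011), 827–843.

[5] J. Briët, F. M. de Oliveira Filho and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. *ICALP 2010*, LNCS 6198, 31–42.

[6] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95 (2003), 329–357.

[7] P. Crescenzi, R. Silvestri and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Inform. and Comput.* 167 (2001), 10–26.

[8] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures Algorithms* 20 (2002), 403–440.

[9] A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17 (1996), 465–469.

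[10] L. Grippo, L. Palagi and V. Piccialli. An unconstrained minimization method for solving low rank SDP relaxations of the max cut problem. Technical Report 7, DIS, Università di Roma "La Sapienza", 2007.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[12] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.* 20 (1953), 37–39.

[13] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT 2017*, PMLR 65, 1476–1515.

[14] C. Müller. *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer, 1966.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23 (1998), 339–358.

[16] H. Wang and Y. Xia. Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824, 2026.
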